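# Sharp Sample Size Barriers for HSIC in High Dimensions under Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimensions, the Hilbert-Schmidt independence criterion (HSIC) needs more observations to detect dependence of higher polynomial order. Zhang, Zhang and Zhou (2023) described this hierarchy assuming that all moments are finite. We determine how far that assumption can be relaxed for two $p$-dimensional vectors made of i.i.d. coordinate pairs, with Gaussian scale mixture kernels and a deterministic bandwidth proportional to $p^{1/2}$. Suppose that the conditional moments of order below $s$ are constant and that the tails are $O(t^{-\alpha})$. For every $s\ge2$ and $\alpha>s$, we find the exact order of the sample size beyond which the rescaled HSIC can diverge. The light-tailed exponent persists precisely when $\alpha\ge s+2$. For $s\ge3$, each missing moment lowers it by one. For $s=2$ and $\alpha<4$, the population HSIC no longer determines the power, and an uncorrelated, tail-dependent pair is detected if and only if $n/p^{(3\alpha-8)/(8-\alpha)}\to\infty$. For $2<\alpha<8/3$, such a pair is therefore detected however slowly $n$ grows, while the normally calibrated test can have vanishing power against a pair with correlation close to one.

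## 1 Introduction

Let $\mathbf x=(X_1,\dots,X_p)^{\rm T}$ and $\mathbf y=(Y_1,\dots,Y_p)^{\rm T}$ be random vectors whose independence is to be tested from $n$ observations. The HSIC (Gretton et al., 2007) is a standard tool for this task. With a Gaussian or Laplacian kernel and fixed $p$, it eventually detects every kind of dependence.

When $p$ grows, different kinds of dependence need very different sample sizes. Zhu et al. (2020) showed that the sample HSIC reduces to a sum of squared covariances when $p$ is much larger than $n$. Gao et al. (2021) gave a sufficient condition for the power of distance correlation under eight moments. Han & Shen (2021) obtained an exact power formula for Gaussian data. For two-sample tests, Yan & Zhang (2023) related the sample size to discrepancies in the $l$-th moment, assuming $4l$ finite moments.

The closest work is Zhang, Zhang & Zhou (2023), hereafter ZZZ. They proved that the test is consistent when $n^{1/2}\mathrm{hCorr}^2\to\infty$, where $\mathrm{hCorr}^2$ is the normalized HSIC. Expanding this condition, they arrived at the requirement $p^{2s-2}=o(n)$ for dependence that first appears at degree $s$ in both vectors. Their Assumption (A1) requires moments of every order.

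Since the usual kernels are bounded, these moment conditions might seem dispensable. However, Li et al. (2026) observed in simulations that heavy tails can give HSIC power against uncorrelated alternatives in high dimensions. Tail-driven phase transitions are also known for the null laws of Pearson-type statistics (Chen et al., 2026; Heiny et al., 2026). We are not aware of a quantitative theory for the power of HSIC in this situation.

We develop such a theory for i.i.d. coordinate pairs with tails $O(t^{-\alpha})$, using the kernels and bandwidths of Section 2. We call $N$ the *barrier* of a class of laws if no law in the class is detected when $n=O(N)$, and some law is detected whenever $n/N\to\infty$. For laws whose conditional moments below order $s$ are constant, with $\alpha>s$, the barriers are as follows.

- If $s\ge3$ or $\alpha\ge4$, the barrier is $p^{e_s-(s+2-\alpha)_+}$, where $e_s=2s-2$ for odd $s$ and $e_s=2s-3$ for even $s$. It is divided by $\log^2p$ when $s$ is even and $\alpha=s+2$.
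- If $s=2$ and $\alpha<4$, the barrier is $p^{(3\alpha-8)/(8-\alpha)}$. This imposes no restriction when $\alpha\le8/3$.

Within this model, we make three contributions.

1. We prove lower bounds with matching examples, which identify $s+2$ as the critical tail index for level $s$ of the hierarchy.
2. We show that the population criterion for power fails below four moments, and we find the correct threshold for every uncorrelated, tail-dependent pair.
3. We show that for $\alpha\le8/3$ a strong correlation can need polynomially more observations than uncorrelated dependence.

The light-tailed exponent $e_s$ serves as our baseline. Its dependence on parity parallels the two-sample findings of Yan & Zhang (2023).

Section 2 gives the setting. Section 3 treats the range where the population HSIC governs the test, and Section 4 the range where it does not. Section 5 presents examples and Section 6 concludes. All proofs are in the Supplement.

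## 2 Preliminaries

Throughout, $n,p\to\infty$. The pairs $(X_j,Y_j)$ are independent copies of a fixed pair $(X,Y)$ with zero means and unit variances. Put $W=\max(|X|,|Y|)$. We always assume the following.

**(C1)** For some $\alpha>2$, $P(W>t)\le Ct^{-\alpha}$ for all $t>0$.

**(C2)** Both vectors use the kernel $K(\mathbf z_1,\mathbf z_2)=f(\|\mathbf z_1-\mathbf z_2\|^2/p)$, where $f(z)=\int e^{-tz}\nu(dt)$ for a fixed probability measure $\nu$ on $(0,\infty)$.

Condition (C2) covers the Gaussian, Laplacian and rational quadratic kernels with any bandwidth $\gamma p^{1/2}$. This is the scale of the median heuristic.

For an integer $s\ge2$ and $\alpha>s$, let $\mathcal P(s,\alpha)$ be the class of laws satisfying (C1) and
$$E(X^a\mid Y)=EX^a,\qquad E(Y^a\mid X)=EY^a,\qquad 1\le a<s.$$
This is the conditional moment hypothesis of Theorem 3 of ZZZ, imposed in both directions.

Let $H_{\mathbf x}$ and $H_{\mathbf y}$ be the doubly centered kernels, so that $\mathrm{HSIC}(\mathbf x,\mathbf y)=E\{H_{\mathbf x}(\mathbf x_1,\mathbf x_2)H_{\mathbf y}(\mathbf y_1,\mathbf y_2)\}$. Set
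$$\mathrm{hCorr}^2=\mathrm{HSIC}(\mathbf x,\mathbf y)/\{\mathrm{HSIC}(\mathbf x,\mathbf x)\mathrm{HSIC}(\mathbf y,\mathbf y)\}^{1/2}.$$

For symmetric $n\times n$ arrays with their diagonals removed, define
$$[U,V]=\frac1{n(n-3)}\Big\{\sum_{i\ne j}U_{ij}V_{ij}-\frac2{n-2}\sum_iU_{i\cdot}V_{i\cdot}+\frac{U_{\cdot\cdot}V_{\cdot\cdot}}{(n-1)(n-2)}\Big\},\tag{1}$$
where dots denote sums. For the two kernel matrices, this is the unbiased $U$-statistic for HSIC (Song et al., 2012). It is also the inner product of the $U$-centered arrays, which have zero row sums (Székely & Rizzo, 2014). In particular, it is unchanged by adding an array $a_i+a_j$, and
$$[U]:=[U,U]^{1/2}\le\|U\|:=\Big\{\sum_{i\ne j}U_{ij}^2\big/\big(n(n-3)\big)\Big\}^{1/2}.$$

With kernel matrices $K^x$ and $K^y$, and $0/0=0$, the statistic of ZZZ is
$$T_n=2^{-1/2}\,n\,[K^x,K^y]\big/\big([K^x][K^y]\big).$$
We say that a law is **detected** if $T_n\to\infty$ in probability. Equivalently, the test with normal critical values has power tending to one at every fixed level. Under any null hypothesis $ET_n^2\le n/(n-3)$ by Lemma S1, so detection cannot be an artifact of poor calibration.

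We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ when also $b\lesssim a$. The positive constants $c,C$ may depend on $f$, $s$, $\alpha$ and the law of $(X,Y)$.

## 3 Asymptotic Properties under Heavy Tails

We first reduce the HSIC to a single coordinate pair. Let $\phi(z)=(\cos z\omega,\sin z\omega)$, viewed as a square-integrable function of $\omega\sim N(0,2)$. Then $\langle\phi(z),\phi(z')\rangle=e^{-(z-z')^2}$, and each derivative of $\phi$ has constant nonzero norm. For $t,t'>0$, put
$$\Phi=\phi(\sqrt{t/p}\,X),\qquad\Psi=\phi(\sqrt{t'/p}\,Y),\qquad\Gamma=E(\Phi\otimes\Psi)-E\Phi\otimes E\Psi,$$
$$\beta=\mathrm{cov}(e^{-tX^2/p},e^{-t'Y^2/p}),\qquad Q(t,t')=p^2\beta^2+p\|\Gamma\|^2.$$

**Proposition 1.** *For every compact $I\subset(0,\infty)$,*
$$\iint_{I^2}Q\,d\nu\,d\nu\ \lesssim\ \mathrm{HSIC}(\mathbf x,\mathbf y)\ \lesssim\ \iint_{(0,p]^2}e^{-c(t+t')}Q\,d\nu\,d\nu+e^{-cp}.$$

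The term $p\|\Gamma\|^2$ is a sum of coordinatewise HSICs. The term $p^2\beta^2$ measures dependence between the two norms. Its extra factor $p$ magnifies rare events on which $|X|$ and $|Y|$ both reach the bandwidth.

Define
$$N_{s,\alpha}=\begin{cases}p^{e_s}/\log^2p,& s\text{ even and }\alpha=s+2,\\ p^{e_s-(s+2-\alpha)_+},&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Let $s\ge2$ and $\alpha>s$. Every law in $\mathcal P(s,\alpha)$ satisfies $p\,\mathrm{HSIC}(\mathbf x,\mathbf y)\lesssim1/N_{s,\alpha}$. Some law in $\mathcal P(s,\alpha)$, the same for all kernels in (C2), attains this order.*

The reason is as follows. Let $2k$ be the largest even integer below $s$. Constant conditional moments of order $2k$ force the joint tail to be $O(t^{-\alpha-2k})$. Example 1 shows that they force nothing stronger. A joint tail of this size contributes $p^{2-\alpha-2k}$ to the HSIC, which exceeds the polynomial contribution exactly when $\alpha<s+2$.

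Next we pass to the test.

**Theorem 2.** *Let $s\ge2$ and $\alpha>s$, and suppose that $s\ge3$ or $\alpha\ge4$. A law in $\mathcal P(s,\alpha)$ is detected if and only if $n\,\mathrm{hCorr}^2\to\infty$. Moreover:*

1. *If $n=O(N_{s,\alpha})$, then $T_n=O_p(1)$ for every law in $\mathcal P(s,\alpha)$.*
2. *If $n/N_{s,\alpha}\to\infty$, then the extremal law of Theorem 1 is detected.*

Thus, among the classes $\mathcal P(s,\alpha)$, the requirement $p^{2s-2}=o(n)$ of ZZZ is the exact barrier when $s$ is odd and $\alpha\ge s+2$. Theorems 2 and 3 show that in every other case polynomially fewer observations can suffice.

## 4 Statistical Insights below Four Moments

When $s=2$ and $\alpha<4$, the population HSIC can be driven by events too rare to appear in the sample. What matters then is the size of the largest coordinates actually observed. Call $(X,Y)$ **tail-dependent** if
$$\liminf_{t\to\infty}t^\alpha P(|X|>t,\ |Y|>t)>0,$$
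and put $N^*_\alpha=p^{(3\alpha-8)/(8-\alpha)}$.

**Theorem 3.** *Let $2<\alpha<4$ and $\mathrm{cov}(X,Y)=0$.*

1. *If $n=O(N^*_\alpha)$, then $T_n=O_p(1)$.*
2. *If $(X,Y)$ is tail-dependent and $n/N_\alpha^*\to\infty$, then it is detected. For $\alpha\le8/3$, this covers all sequences $n,p\to\infty$.*

Every law in $\mathcal P(2,\alpha)$ is uncorrelated, and the class contains tail-dependent laws. Hence $N_\alpha^*$ is its barrier. This differs from the population prediction $p^{\alpha-3}$.

**Corollary 1.** *Let $8/3<\alpha<4$ and $n\asymp N^*_\alpha$. Some law in $\mathcal P(2,\alpha)$ has $n\,\mathrm{hCorr}^2\to\infty$ but $T_n=O_p(1)$. If $\alpha\le3$, its $\mathrm{hCorr}^2$ is even bounded away from zero.*

So the restriction $\alpha\ge4$ for $s=2$ in Theorem 2 cannot be lowered. The corollary also shows that Theorem 2 of ZZZ would be false with (A1) replaced by finite variance.

Heavy tails can also conceal linear dependence.

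**Theorem 4.** *Let $2<\alpha\le8/3$ and $(X,Y)=(\varepsilon\xi,\varepsilon\zeta)$. Here $\varepsilon,\xi,\zeta$ are independent, $\varepsilon$ is a symmetric sign, and $\xi,\zeta>0$ have a common law with $E\xi^2=1$ and $P(\xi>t)\asymp t^{-\alpha}$ as $t\to\infty$.*

1. *If $n=O(p^{3-\alpha})$, then $T_n=O_p(1)$. If $n/p^{3-\alpha}\to\infty$, the law is detected.*
2. *If $\alpha<8/3$ and $n=o(p^{\min(\alpha-2,\,3-\alpha)})$, then $T_n\to0$ in probability.*

In this model all $p$ signs of $\mathbf x$ and $\mathbf y$ agree, and the correlation $(E\xi)^2$ can be arbitrarily close to one. Yet in part 2 the normally calibrated test has limiting power zero at every level below $1/2$.

## 5 Examples

**Example 1** (the extremal law). Let $k=\lfloor(s-1)/2\rfloor$ and $b=k+\alpha/2$. Let $\pi$ put mass proportional to $2^{-\alpha i}$ at $4^i$, $i\ge0$. Let $\ell_0,\dots,\ell_k$ be the Lagrange basis polynomials for the nodes $4^0,\dots,4^k$. For $i>k$, the signed measure
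$$\Delta_i=\delta_{4^i}-\sum_{l=0}^k\ell_l(4^i)\,\delta_{4^l}$$
annihilates polynomials of degree at most $k$. For a small $\epsilon>0$, give $(X^2,Y^2)$ the law
$$\pi\otimes\pi+\epsilon\sum_{i>k}4^{-bi}\,\Delta_i\otimes\Delta_i.\tag{2}$$
Attach independent symmetric signs and rescale to unit variance. This law is extremal in Theorem 1 unless $s$ is odd and $\alpha>s+2$. For $s=2$ it is tail-dependent, since (2) puts mass at least $\epsilon2^{-\alpha i}$ at $(4^i,4^i)$ for $i\ge1$.

**Example 2** (the remaining case). Let $\pi$ be uniform on $\{0,\dots,s\}$ and $\Delta=\sum_l(-1)^l\binom sl\delta_l$. For small $\epsilon>0$, the standardized version of $\pi\otimes\pi+\epsilon\Delta\otimes\Delta$ is extremal for odd $s$ and $\alpha>s+2$.

**Example 3** (common volatility). A standardized spherical bivariate Student law with $\alpha\in(2,4)$ degrees of freedom is uncorrelated and tail-dependent. With three degrees of freedom, it is detected exactly when $n/p^{1/5}\to\infty$. A rejection with $p\gg n$ is therefore not, by itself, evidence of covariance.

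Table 1: Exponent of $p$ in the barrier of $\mathcal P(s,\alpha)$, from Theorems 2 and 3.

| | $\alpha=3$ | $3.5$ | $4.5$ | $5.5$ | $6.5$ | $\alpha\ge7$ | ZZZ |
|---|---|---|---|---|---|---|---|
| $s=2$ | 1/5 | 5/9 | 1 | 1 | 1 | 1 | 2 |
| $s=3$ | – | 2.5 | 3.5 | 4 | 4 | 4 | 4 |
| $s=4$ | – | – | 3.5 | 4.5 | 5 | 5 | 6 |
| $s=5$ | – | – | – | 6.5 | 7.5 | 8 | 8 |

## 6 Conclusion and Discussion

For i.i.d. coordinate pairs, level $s$ of the HSIC hierarchy keeps its exponent down to tail index $s+2$ and no further. Below that index, joint extremes can be detected sooner than polynomial covariances. At or below $8/3$, linear dependence can be harder to detect than uncorrelated dependence.

We have not treated dependent coordinate pairs, unequal dimensions or orders, or data-dependent bandwidths. Our negative results concern $T_n$ with fixed critical values. Permutation calibration may recover some of the power lost in Theorem 4, and we leave its threshold open.

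# Supplement

## S.1 Proof of Proposition 1

Let $\mu_0=E\Phi\otimes E\Psi$ and $\mu_\theta=\mu_0+\theta\Gamma$ for $0\le\theta\le1$. Let $e=\phi(0)\otimes\phi(0)$ and $\tau=\max(t,t')$. Then $\beta=\langle\Gamma,e\rangle$. Gaussian kernels factor over coordinates and HSIC is bilinear in the kernels, so
$$\mathrm{HSIC}(\mathbf x,\mathbf y)=\iint h(t,t')\,d\nu\,d\nu,\qquad h(t,t')=\|\mu_1^{\otimes p}-\mu_0^{\otimes p}\|^2.$$

For $z\ge0$ we have $1-e^{-tz/p}\ge\min(t/p,1)(1-e^{-z})$. Hence, for an independent copy $X'$,
$$Ee^{-t(X-X')^2/p}\le e^{-c\min(t,p)/p},\tag{S.1}$$
and likewise for $Y$. This gives $\|\mu_\theta\|^2\le e^{-c\min(\tau,p)/p}$ for $\theta=0,1$, and then for all $\theta$ by convexity. Since $X,Y$ are centered, a second-order Taylor bound gives $\|\mu_\theta-e\|\le C\tau/p$.

*Upper bound.* If $\tau>p$, then $h\le4e^{-cp}$. If $\tau\le p$, use $|\langle\Gamma,\mu_\theta\rangle|\le|\beta|+C\tau\|\Gamma\|/p$ to get
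$$\Big\|\frac{d}{d\theta}\mu_\theta^{\otimes p}\Big\|^2=p\|\mu_\theta\|^{2p-2}\|\Gamma\|^2+p(p-1)\|\mu_\theta\|^{2p-4}\langle\Gamma,\mu_\theta\rangle^2\le Ce^{-c\tau}Q.$$
Integrating over $\theta$ gives $h\le Ce^{-c\tau}Q$.

*Lower bound.* Write $\mu_i=a_ie+b_i$ with $b_i\perp e$, for $i=0,1$. On $I^2$ we have $1-C/p\le a_i\le1$ and $\|b_i\|\le C/p$. Projecting onto tensors with at most one factor orthogonal to $e$ gives
$$h\ge(a_1^p-a_0^p)^2+p\|a_1^{p-1}b_1-a_0^{p-1}b_0\|^2.$$
As $a_1-a_0=\beta$, the first term is at least $cp^2\beta^2$. The norm in the second term is at least $c\|b_1-b_0\|-p|\beta|\|b_0\|\ge c\|\Gamma\|-C|\beta|$. Therefore $Q\lesssim h$ uniformly on $I^2$. ∎

## S.2 Proof of Theorem 1

Let $k$ and $b$ be as in Example 1. Since $\alpha>s$, we have $b>s-1\ge2k$.

*Upper bound.* Let $i_X$ be the least $i\ge0$ with $|X|\le2^i$, and define $i_Y$ likewise. Apply (C1) to the larger index, and the conditional Markov inequality of order $2k$ to the smaller one. This gives
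$$P(i_X=i,\ i_Y=l)\lesssim2^{-\alpha\max(i,l)-2k\min(i,l)}=2^{-b(i+l)}\,2^{-(\alpha/2-k)|i-l|}.$$
The last factor is summable in $i-l$. Using $2uv\le u^2+v^2$, we obtain for every nondecreasing $g\ge0$
$$E\{g(|X|)g(|Y|)\}\lesssim\sum_{i\ge0}4^{-bi}g(2^i)^2.\tag{S.2}$$
The same holds under the product of the marginals, which also lies in $\mathcal P(s,\alpha)$.

In particular, $E\{(1+|X|)^{s-1}(1+|Y|)^{s-1}\}<\infty$. The conditional moment assumption thus lets us subtract polynomials of degree below $s$ from both arguments of the covariances $\Gamma$ and $\beta$.

Subtract the Taylor polynomial of degree $s-1$ from $\phi(z)$, and that of degree $2k$ from $e^{-z^2}$. The remainders are bounded by $C\min(|z|^s,|z|^{s-1})$ and $C\min(z^{2k+2},z^{2k})$, respectively. If $0\le j'<\min(j,b)$ and $g(z)=\min\{(z/\sqrt p)^j,(z/\sqrt p)^{j'}\}$, the right side of (S.2) has the order of
$$\Sigma_j:=p^{-j}\sum_{i\ge0:\,4^i\le p}4^{(j-b)i}\asymp\begin{cases}p^{-\min(j,b)},&j\ne b,\\p^{-b}\log p,&j=b.\end{cases}$$
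Hence $\|\Gamma\|\lesssim(1+\tau)^s\Sigma_s$ and $|\beta|\lesssim(1+\tau)^{2k+2}\Sigma_{2k+2}$. Proposition 1 yields
$$p\,\mathrm{HSIC}(\mathbf x,\mathbf y)\lesssim p^3\Sigma_{2k+2}^2+p^2\Sigma_s^2.\tag{S.3}$$

For even $s$, we have $2k+2=s$ and $2b=\alpha+s-2$. The first term dominates and has order $1/N_{s,\alpha}$.

For odd $s$, we have $2k+2=s+1$ and $2b=\alpha+s-1$. If $\alpha\le s+2$, the first term dominates and has order $p^{4-\alpha-s}$. If $\alpha>s+2$, the second dominates and has order $p^{2-2s}$. In both cases the order is $1/N_{s,\alpha}$.

*Attainment.* In (2) we have $|\ell_l(4^i)|\lesssim4^{ki}$. For $l\le k<i$, the perturbation at $(4^i,4^l)$ or $(4^l,4^i)$ is therefore at most $C\epsilon2^{-\alpha i}$ in absolute value. At a pair of nodes it is at most $C\epsilon\sum_i4^{-(b-2k)i}\le C\epsilon$. All other perturbations are nonnegative. So (2) is nonnegative for small $\epsilon$.

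Each $\Delta_i$ annihilates $1,z,\dots,z^k$, and the series of these moments along any row or column converges absolutely because $b>2k$. Thus (2) has marginals $\pi$ and constant conditional moments up to order $k$. The independent signs remove the odd conditional moments of $X$ and $Y$. The law therefore belongs to $\mathcal P(s,\alpha)$.

Fix a compact $I$ with $\nu(I)>0$. Standardization only multiplies $t,t'$ by a constant, which we suppress. We have
$$\beta=\epsilon\sum_{i>k}4^{-bi}\,\Delta_i(e^{-tz/p})\,\Delta_i(e^{-t'z/p}).$$
The Lagrange remainder formula gives, for some $z_i\in[1,4^i]$,
$$\Delta_i(e^{-tz/p})=\frac{(-t/p)^{k+1}e^{-tz_i/p}}{(k+1)!}\prod_{l=0}^k(4^i-4^l).$$
So every term of $\beta$ is positive. On $I^2$, each term with $4^i\le p$ is at least $c4^{-bi}(4^i/p)^{2k+2}$. Hence $\beta\gtrsim\Sigma_{2k+2}$, and by Proposition 1 the first term of (S.3) is attained.

In Example 2, $\Delta$ is an $s$-th difference, so the law belongs to $\mathcal P(s,\alpha)$. Also $\Gamma=\epsilon\,\Delta(\Phi)\otimes\Delta(\Psi)$. Since $\phi^{(s)}(0)\ne0$, we have $\|\Gamma\|\asymp p^{-s}$ on $I^2$. Proposition 1 gives $p\,\mathrm{HSIC}\gtrsim p^{2-2s}$, which covers the remaining case. ∎

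## S.3 Auxiliary Lemmas

The first lemma collects two standard variance calculations.

**Lemma S1.** *(a) If the array $V$ is exchangeable and independent of $U$, then $E\{[U,V]^2/([U]^2[V]^2)\}\le2/\{n(n-3)\}$.*

*(b) Let $U_{ij}=U(\mathbf x_i,\mathbf x_j)$ and $V_{ij}=V(\mathbf y_i,\mathbf y_j)$ be bounded positive semidefinite kernels, up to bounded terms $a(\mathbf z_i)+a(\mathbf z_j)$. Let $h=E[U,V]$, and let $\Lambda^2$ be the largest of $EU_{12}^2V_{12}^2$, $EU_{12}^2V_{13}^2$ and $EU_{12}^2V_{34}^2$. Then $h\ge0$ and*
$$\mathrm{var}[U,V]\lesssim h\Lambda/n+\Lambda^2/n^2.$$

*Proof.* (a) We may assume that both arrays have zero row sums and unit sum of squares, and that $V$ is relabeled uniformly at random. Write $(n)_j$ for the falling factorial. The mean of $V_{ij}V_{lm}$ is $1/(n)_2$, $-1/(n)_3$ or $2/(n)_4$ according as the two pairs share two, one or no indices. The corresponding sums of $U_{ij}U_{lm}$ are $2$, $-4$ and $2$. The total is $2/(n)_2+4/(n)_3+4/(n)_4=2/\{n(n-3)\}$.

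(b) The quantity $[U,V]$ is the $U$-statistic with kernel $U_{12}V_{12}-2U_{12}V_{13}+U_{12}V_{34}$, whose second moment is at most $16\Lambda^2$. By Hoeffding's (1948) formula, its variance is $O(\zeta_1/n+\Lambda^2/n^2)$, where $\zeta_1$ is the variance of the first projection.

Replace $U,V$ by their doubly centered versions, which leaves the statistic unchanged. The last two terms of the kernel then have zero mean given any single observation. The product of the centered kernels defines a positive semidefinite integral operator $J$ with $\langle1,J1\rangle=h$. By Jensen's inequality, its Hilbert-Schmidt norm is at most $16\Lambda$. Hence $\zeta_1\le\|J1\|^2\le\|J\|_{\rm op}\langle1,J1\rangle\le16\Lambda h$. ∎

Next we split the kernel into a linear part, a radial part and a remainder. Linearization of kernels goes back to El Karoui (2010) and is used by Zhu et al. (2020). Here the radial part is kept unexpanded.

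Fix a level $M\ge p^{2/\alpha}$, and let $\mathbf x^\circ$ be $\mathbf x$ with its coordinates clipped to $[-\sqrt M,\sqrt M]$. Let $\hat{\mathbf x}=\mathbf x^\circ$. When $M\ge2p$, we also allow the choice $\hat{\mathbf x}=\mathbf x$. Put
$$d=\|\hat{\mathbf x}\|^2/p,\qquad r=\|\mathbf x^\circ\|^2/p-1,\qquad u=\min(d-1,1).$$
With either choice, $u=\min(r,1)$, and $\hat{\mathbf x}=\mathbf x^\circ$ whenever $u<1$. With $c_f=-2f'(2)>0$, define
$$\begin{aligned}A_{ij}&=c_f^{-1}\sqrt p\,\{K(\hat{\mathbf x}_i,\hat{\mathbf x}_j)-f(d_i+1)-f(d_j+1)+f(2)\},\\R_{ij}&=c_f^{-1}\sqrt p\,\{f(d_i+d_j)-f(d_i+1)-f(d_j+1)+f(2)\},\\G_{ij}&=\mathbf x_i^{\circ\rm T}\mathbf x_j^\circ/\sqrt p,\qquad Z=A-R-G.\end{aligned}$$
Superscripts $x,y$ distinguish the two samples. When the hatted samples equal the original ones, $T_n=2^{-1/2}n[A^x,A^y]/([A^x][A^y])$.

By (C1), $(EX^\circ)^2\lesssim M^{1-\alpha}\le1/p$. Hence, for every fixed vector $\mathbf b$,
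$$E(\mathbf b^{\rm T}\mathbf x^\circ)^2+E(\mathbf b^{\rm T}\hat{\mathbf x})^2\lesssim\|\mathbf b\|^2.\tag{S.4}$$
Let $m_j=E\min(W^2,M)^j$. Moment formulas for independent sums give
$$Er^2\lesssim m_2/p+M^{2-\alpha},\qquad Er^4\lesssim(Er^2)^2+m_4/p^3,\qquad EG_{12}^4\lesssim1+m_2^2/p.$$
For $\alpha<4$, put $v_M=M^{2-\alpha/2}/p$. Since $pM^{-\alpha/2}\le1$, we get, with constants free of $M$,
$$Er^2\lesssim v_M,\qquad Er^4\lesssim(M/p)^2v_M,\qquad EG_{12}^4\lesssim1+pv_M^2.\tag{S.5}$$
For $\alpha\ge4$ and $M=2p$, we have $m_2\lesssim\log p$ and $m_4\lesssim p^2$, so
$$Er^4\lesssim1/p,\qquad EG_{12}^4\lesssim1.\tag{S.6}$$

**Lemma S2.**

*(a) $R_{12}=\sqrt p\,u_1u_2\,\omega_{12}$ with $c\le\omega_{12}\le C$.*

*(b) $|A_{12}-R_{12}|\le C|\hat{\mathbf x}_1^{\rm T}\hat{\mathbf x}_2|/\{\sqrt p(d_1+d_2)\}\le C\sqrt p$.*

*(c) $EZ_{12}^2\lesssim Er^2+EG_{12}^4/p$ and $EA_{12}^4\lesssim1+(pEr^4)^2+EG_{12}^4$.*

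*(d) $[G^x,G^y]\to(EXY)^2$ and $[G]\to1$ in probability.*

*Proof.* (a) We have $c_fR_{12}/\sqrt p=\int g_t(d_1)g_t(d_2)\nu(dt)$, where $g_t(d)=e^{-t}-e^{-td}$. This function is increasing and concave, and vanishes at $d=1$. Hence $e^{-t}-e^{-2t}\le g_t(d)/u\le1$ whenever $u\neq0$.

(b) Put $a=d_1+d_2$ and $w=\hat{\mathbf x}_1^{\rm T}\hat{\mathbf x}_2/p$, so that $|2w|\le a$. By (C2), $|f^{(j)}(z)|\le C_jz^{-j}$. Using Taylor's theorem if $|w|\le a/4$, and boundedness otherwise, we get
$$|f(a-2w)-f(a)|\lesssim|w|/a,\qquad|f(a-2w)-f(a)+2wf'(a)|\lesssim w^2/a^2.$$
The first inequality is (b).

(c) Let $\Omega=\{|u_1|,|u_2|\le1/2\}$. On $\Omega$ we have $a=2+u_1+u_2$ and $\sqrt p\,w=G_{12}$. The second inequality above therefore gives
$$|Z_{12}|\lesssim|G_{12}|(|u_1|+|u_2|)+G_{12}^2/\sqrt p+|A_{12}-R_{12}|1_{\Omega^c}.$$
By (S.4), $EG_{12}^2u_1^2\lesssim E(1+r)u^2\le2Er^2$.

Chebyshev's inequality for coordinates clipped at a large fixed level gives $P(d<1/2)\lesssim1/p$. Splitting according to whether $d_2\ge1/2$, we obtain from (b) and (S.4)
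$$E\{(A_{12}-R_{12})^2\mid\mathbf x_1\}\lesssim d_1/(d_1+1/2)^2+pP(d<1/2)\lesssim1.$$
By symmetry,
$$E(A_{12}-R_{12})^21_{\Omega^c}\lesssim P(|u|>1/2)\lesssim\min(Er^2,Er^4).$$
This proves the bound for $Z$. For $A$, part (a) gives $ER_{12}^4\lesssim(pEr^4)^2$, and part (b) gives $(A_{12}-R_{12})^4\lesssim G_{12}^4+p(A_{12}-R_{12})^21_{\Omega^c}$.

(d) Approximate $X,Y$ in $L^2$ by bounded centered functions $\xi(X),\zeta(Y)$, and form the corresponding linear arrays. By Lemma S1(b), $[G^\xi,G^\zeta]\to(E\xi\zeta)^2$, $[G^\xi]\to E\xi^2$ and $[G^\zeta]\to E\zeta^2$. With primes denoting independent copies,
$$E(G^x_{12}-G^\xi_{12})^2\le E(X^\circ X'^\circ-\xi\xi')^2+p(EX^\circ)^4.$$
The upper limit of the right side can be made arbitrarily small. The Cauchy-Schwarz inequality completes the proof. ∎

For the last lemma let $2<\alpha<4$, and set
$$\sigma=\min\{1,(np)^{2/\alpha}/p\},\qquad\lambda=np(\sigma p)^{-\alpha/2}=\max(1,np^{1-\alpha/2}),$$
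$$v=v_{\sigma p}=\lambda\sigma^2/n,\qquad D=\sqrt p\,v=\min\{(np)^{4/\alpha-1}p^{-1/2},\ p^{(3-\alpha)/2}\}.$$
Note that $\lambda=o(n)$ and $\sigma p/p^{2/\alpha}\to\infty$.

**Lemma S3.** *Compute $R^x$ and $R^y$ from the unclipped sample.*

*(a) $\|R^x\|$ and $\|R^y\|$ are $O_p(D)$.*

*(b) Under tail dependence, $\lim_{c\downarrow0}\liminf P([R^x,R^y]\ge cD^2)=1$.*

*(c) If $\|\mathbf x\|$ and $\|\mathbf y\|$ are independent and $n=o(p^{\alpha-2})$, then $n[R^x,R^y]=o_p(D^2)$.*

*Proof.* Here $u=\min(\|\mathbf x\|^2/p-1,1)$. Fix $\eta>0$ and define $r$ at level $M=\eta\sigma p$. We always have $u\ge\min(r,1)$, with equality unless a coordinate is clipped. Clipping has probability at most $CpM^{-\alpha/2}$. So (S.5) gives, eventually and with $C$ free of $\eta$,
$$E(u^2;u\le\eta\sigma)\le C\eta^{2-\alpha/2}v,\qquad P(|u|>\eta\sigma)\le C\eta^{-\alpha/2}\lambda/n.\tag{S.7}$$

(a) Let $S=\{i:u_i>\eta\sigma\}$. If $\sigma=1$, then $S$ is empty for $\eta=1$. Otherwise $\lambda=1$, and $S$ is empty with probability at least $1-C\eta^{-\alpha/2}$. Thus $\sum_iu_i^2=O_p(nv)$. Lemma S2(a) gives $\|R\|\lesssim\sqrt p\sum_iu_i^2/n=O_p(D)$.

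For the other parts, let $\bar R_{ij}=R_{ij}1\{i,j\in S\}\ge0$. Since $\|R-\bar R\|^2\lesssim pn^{-2}\sum_iu_i^2\sum_{j\notin S}u_j^2$, (S.7) implies
$$\lim_{\eta\downarrow0}\limsup P(\|R-\bar R\|>\epsilon D)=0\quad\text{for every }\epsilon>0.\tag{S.8}$$
For fixed $\eta$, we also have $|S|=O_p(\lambda)$.

(b) Fix $\eta_0\in(0,1)$ and let $J=\{i:\min(u_i^x,u_i^y)>\eta_0\sigma\}$. For a single observation, let $F_j=\{\min(X_j^2,Y_j^2)>2\eta_0\sigma p\}$. Tail dependence and (C1) give $pP(F_j)\asymp\eta_0^{-\alpha/2}\lambda/n\to0$.

Let $F_j'$ be the event that no other $F_l$ occurs, and that both $\sum_{l\ne j}X_l^2$ and $\sum_{l\ne j}Y_l^2$ are at least $p(1-\eta_0\sigma)$. It is independent of $F_j$. The first sum can fall short only if $u^x<-\eta_0\sigma/2$ or $X_j^2>\eta_0\sigma p/2$, and likewise for the second. So $P(F_j')\to1$ by (S.7).

The events $F_j\cap F_j'$ are disjoint, and each puts the observation in $J$. Hence $|J|$ is binomial with mean at least $c\eta_0^{-\alpha/2}\lambda$. For small $\eta_0$, Chebyshev's inequality gives $|J|\ge2\lambda\geq2$ with probability at least $1-C\eta_0^{\alpha/2}$.

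On this event, apply (1) to $\bar R^x,\bar R^y$ with any fixed $\eta\le\eta_0$.

- The first term contributes at least $cpn^{-2}|J|(|J|-1)\eta_0^4\sigma^4\ge c\eta_0^4D^2$.
- By Cauchy-Schwarz, the second has absolute value at most $Cn^{-1}(|S^x||S^y|)^{1/2}\|R^x\|\|R^y\|=o_p(D^2)$.
- The third is nonnegative.

Let $\eta\downarrow0$ using (S.8) and (a), and then let $\eta_0\downarrow0$.

(c) Now $\lambda^2=o(n)$, so $E|S^x\cap S^y|\to0$ for fixed $\eta$. When the two sets are disjoint, only the third term of (1) remains. Then
$$n[\bar R^x,\bar R^y]\lesssim n^{-1}|S^x||S^y|\|R^x\|\|R^y\|=o_p(D^2).$$
By Lemma S1(a), $n[R^x-\bar R^x,R^y]=O_p(1)\|R^x-\bar R^x\|\|R^y\|$ uniformly in $\eta$. The same argument applies to $n[\bar R^x,R^y-\bar R^y]$. Now use (S.8). ∎

## S.4 Proof of Theorem 2

Take $M=2p$ and leave the hatted samples unclipped. For $2<\alpha<4$, Lemma S2 and (S.5) give $E(A_{12}-G_{12})^2\lesssim p^{3-\alpha}$. Also $E[G^x]^2=\mathrm{var}(X^\circ)^2\to1$. Therefore
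$$p\,\mathrm{HSIC}(\mathbf x,\mathbf x)/c_f^2=E[A^x]^2\lesssim1+p^{3-\alpha}.\tag{S.9}$$

Under the hypotheses of the theorem, (C1) holds with some index in $(3,4)$. So $E(A_{12}-G_{12})^2\to0$, which gives $E[A]^2\to1$ and $[A]\to1$ in probability. Hence
$$h:=E[A^x,A^y]=p\,\mathrm{HSIC}(\mathbf x,\mathbf y)/c_f^2=\{1+o(1)\}\,\mathrm{hCorr}^2.$$
We claim that $\Lambda=O(1)$ for the pair $A^x,A^y$. Given this, Lemma S1(b) yields
$$n[A^x,A^y]=nh+O_p(1+\sqrt{nh}),$$
and all assertions follow from Theorem 1.

If $\alpha\ge4$, the claim follows from (S.6), Lemma S2(c) and Cauchy-Schwarz.

Otherwise $s=3$ and $3<\alpha<4$. Write $v=p^{1-\alpha/2}$, so that $pv^2\to0$. If $d_1+d_2<1/2$, both $|u_i|$ exceed $1/2$. Hence Lemma S2(a) and (b) give
$$(A^x_{12})^2\lesssim p(u^x_1u^x_2)^2+(\mathbf x_1^{\rm T}\mathbf x_2)^2/p,$$
and similarly for $\mathbf y$. Since $E(\mathbf x\mathbf x^{\rm T}\mid\mathbf y)=\mathbf I$, the last term has conditional mean one given the whole $\mathbf y$-sample. The symmetric statement also holds. Thus every product in $\Lambda^2$ involving an inner product has mean $O(1+pv^2)$.

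The remaining products have means at most $Cp^2(\chi+v^2)^2$, where $\chi=E(r^xr^y)^2$. Put $\xi=\min(X^2,2p)$ and $\zeta=\min(Y^2,2p)$. Expanding the independent sums gives
$$\chi\lesssim v^2+p^{-3}E\{(\xi-E\xi)^2(\zeta-E\zeta)^2\}.$$
Now $(\xi-E\xi)^2\le2pX^2+1$, $E(X^2\mid Y)=1$ and $\mathrm{var}(\zeta)\lesssim pv$. So $\chi\lesssim v^2+v/p\lesssim1/p$, which proves the claim. ∎

## S.5 Proofs of Theorem 3 and Corollary 1

Direct calculation gives
$$nD^2=\min\{(n/N_\alpha^*)^{(8-\alpha)/\alpha},\ np^{3-\alpha}\},\qquad N_\alpha^*\,p^{3-\alpha}=p^{(4-\alpha)^2/(8-\alpha)}.\tag{S.10}$$
Thus $nD^2=O(1)$ in part 1 and $nD^2\to\infty$ in part 2. Passing to subsequences, we may assume that $D$ is bounded or diverges, and that $\sigma=1$ always or never.

Fix $L\ge2$ and take $M=L\sigma p$, so that $v_M\asymp v$. Let the hatted samples be unclipped if $\sigma=1$, and clipped otherwise. They equal the original samples with probability at least $1-CL^{-\alpha/2}$. As $L$ is arbitrary, $O_p$ and $o_p$ bounds for functions of the hatted samples transfer to the original samples, and Lemma S3 may be used on the event that they agree. Constants below may depend on $L$.

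We have $v\to0$ and $v/D^2=(\sigma p)^{\alpha/2-2}\to0$. By Lemma S2 and (S.5), $[Z]=O_p(\sqrt v)=o_p\{\min(1,D)\}$ and $[R]=O_p(D)$. Hence, whatever the covariance of $X$ and $Y$,
$$[A-R]\to1,\qquad[A^x-R^x,A^y-R^y]\to(EXY)^2\quad\text{in probability}.\tag{S.11}$$

We now show that, for uncorrelated pairs,
$$[A^x,A^y]=[R^x,R^y]+o_p(D^2)+O_p(n^{-1}+Dn^{-1/2}).\tag{S.12}$$
If $D\to\infty$, this follows from (S.11) and Cauchy-Schwarz. If $D$ is bounded, write
$$[A^x,A^y]=[R^x+Z^x,R^y+Z^y]+[G^x,A^y]+[A^x,G^y]-[G^x,G^y].$$
The first term is $[R^x,R^y]+o_p(D^2)$.

We apply Lemma S1(b) to the other three terms. By (S.5) and $\sigma^2\le nv$, we have $EG_{12}^4\lesssim1$ and $pEr^4\lesssim p\sigma^2v\le nD^2$. Lemma S2(c) and Cauchy-Schwarz then give $\Lambda\lesssim1+\sqrt nD$ for each term. Each is therefore $O_p(h+n^{-1}+Dn^{-1/2})$, where $h$ is its mean. Since $v=o(D^2)$, it remains to show that $h\lesssim v$.

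Because $EXY=0$, both $|\mathrm{cov}(X^\circ,Y^\circ)|$ and $|\mathrm{cov}(X^\circ,\hat Y)|$ are at most $CE(W^2;W^2>M)\lesssim M^{1-\alpha/2}\lesssim\sqrt v$. Hence $E[G^x,G^y]=\mathrm{cov}(X^\circ,Y^\circ)^2\lesssim v$.

Next, independence of the coordinate pairs gives
$$E[G^x,A^y]=c_f^{-1}p\int\{Ee^{-t(\hat Y-\hat Y')^2/p}\}^{p-1}\,\big\|\mathrm{cov}\{X^\circ,\phi(\sqrt{t/p}\,\hat Y)\}\big\|^2\,\nu(dt).$$
We have $\|\phi(z)-\phi(0)-z\phi'(0)\|\lesssim\min(z^2,|z|)$. For both choices of $\hat Y$, we also have $E\min(\hat Y^4/p^2,\hat Y^2/p)\lesssim v/p$. By Cauchy-Schwarz, the squared norm in the integral is at most $C(1+t)^2v/p$. It is also at most one. The bound (S.1) holds for $\hat Y$ once $M$ is large, so $E[G^x,A^y]\lesssim v+pe^{-cp}\lesssim v$. The term $[A^x,G^y]$ is symmetric. This proves (S.12).

If $nD^2=O(1)$, then $D\to0$ and $[A]\to1$. By (S.12) and Lemma S3(a), $n[A^x,A^y]=O_p(1)$. This proves part 1.

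If $nD^2\to\infty$, the errors in (S.12) are $o_p(D^2)$, and $[A^x][A^y]=O_p(1+D^2)$. By Lemma S3(b), for each $\epsilon>0$ there is $c>0$ such that eventually
$$P\{T_n\ge c\,nD^2/(1+D^2)\}\ge1-\epsilon.$$
The lower bound diverges, which proves part 2.

For Corollary 1, take Example 1 with $s=2$. Theorem 1 and (S.9) give $\mathrm{hCorr}^2\gtrsim\min(1,p^{3-\alpha})$. Now apply (S.10) and part 1. ∎

## S.6 Proof of Theorem 4

For $\alpha\le8/3$, we have $D\to\infty$ and
$$n/D^2=\max\{(np)^{3-8/\alpha},\ np^{\alpha-3}\}.$$
The pair $(X,X)$ is tail-dependent. So Lemma S3(a), Lemma S3(b) and (S.11) show that $[A^x]/D$ and its reciprocal are both $O_p(1)$. The same holds for $\mathbf y$.

The array $R^x$ is independent of the whole $\mathbf y$-sample, and $R^y$ is independent of the whole $\mathbf x$-sample. By Lemma S1(a), both $n[R^x,A^y-R^y]$ and $n[A^x-R^x,R^y]$ are $O_p(D)$, and $n[R^x,R^y]=O_p(D^2)$. Together with (S.11), this gives
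$$\sqrt2\,T_n=\frac{n\{(E\xi)^4+o_p(1)\}+n[R^x,R^y]+O_p(D)}{[A^x][A^y]}.$$

Since $(np)^{3-8/\alpha}\le1$, the ratio $n/D^2$ is bounded when $n=O(p^{3-\alpha})$, and it diverges when $n/p^{3-\alpha}\to\infty$. This proves part 1.

Under the hypotheses of part 2, $n/D^2\to0$, and $n[R^x,R^y]=o_p(D^2)$ by Lemma S3(c). Hence $T_n\to0$ in probability. ∎
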